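# Impulse Control of Brownian Motion with Lot-Size Constraints: How Many Control Bands Are Needed?

Claude

*Autonomous unpublished manuscript*

Ormeci, Dai, and Vande Vate (2008) showed that one control band minimizes the average cost of a Brownian inventory under upper limits on the stock or on the size of adjustments. We ask how far this extends to other constraints on adjustment sizes. Our inventory has zero drift, a linear holding cost, and a finite capacity $M$ that every single adjustment must respect. Units are chosen so that the variance, the holding cost rate, and the fixed cost equal one. With minimum adjustment sizes, every control band policy can cost at least $M/6$ while a policy with two bands costs at most 4. This order of loss is the largest possible. Allowing any fixed number of bands does not remove the difficulty. For large $M$ we construct a menu of at most $\ln M$ lot sizes whose optimal cost is at most 8, but for which every policy with $n$ bands costs at least $M^{c/n}/9$, where $c>0$ is an absolute constant. A constant-factor approximation therefore needs $\Omega(\log M)$ bands. Among instances with bounded optimal cost, we prove that the order $1/n$ of the exponent is exact.

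*Subject classifications:* inventory/production: stochastic, approximations; probability: diffusion.

## 1. Introduction and Motivation

A planner who expedites or returns material can seldom choose the quantity freely. Carriers impose maximum loads, suppliers impose minimum orders, and some goods move only in a few standard lots. Each delivery must also fit in the warehouse when it arrives. The planner would still like to use a control band: do nothing while the stock lies in an interval, and make a prescribed adjustment at each end.

Ormeci et al. (2008) justify this practice when the restrictions are upper limits. For a Brownian inventory with linear holding costs, they prove that a control band minimizes the long-run average cost under a storage limit, and also under limits on the magnitude of adjustments. They state the same conclusion for both limits together. Their method moves a constraint into the objective and solves the resulting unconstrained problem by a control band.

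We show that the conclusion does not extend to minimum quantities or standard lots, even approximately, and we measure the loss. We work with zero drift and a finite capacity $M$. A band policy may make several adjustments in immediate succession, and it may use $n$ bands. For $n=1$, the worst ratio of the best band cost to the optimal cost has order $M$. For each fixed $n$, the worst ratio among instances with bounded optimal cost is $M^{\Theta(1/n)}$. The examples use only the linear holding cost and constant fixed costs of Ormeci et al.

The mechanism is as follows. A small net increase in stock may be obtainable only from a sequence of large lots that slightly overflows the warehouse. A good policy begins the sequence, pauses until demand has made room, and then finishes it. The pause is usually very short. If it lasts, the policy should pay to move to a lower level, where waiting is cheaper, and later to a lower level still. Each of these levels needs its own band.

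Harrison et al. (1983) established the optimality of control bands under discounting, and Dai and Yao (2013) extended the average cost result to convex holding costs. When only upward adjustments are allowed and there is no capacity, simple policies are very robust. He et al. (2017) prove that $(s,S)$ policies are average cost optimal for general quantity-dependent setup costs, and Wei and Yao (2021) do so for diffusion demand with ordering costs that need not be continuous or monotone. Simple policies are known to lose exact optimality under discounting with discontinuous setup costs (Xu et al. 2021) and under periodic review (Neave 1970, Rossi et al. 2024). John et al. (2025) give worst-case ratios for decoupled policies in systems with several locations.

Our results differ in that they concern one item under continuous review, the loss is unbounded, and it persists for every fixed number of bands. We know of no earlier bounds on the trade-off between cost and the number of bands. We borrow several ideas. The verification inequality of §3 is a version of the one in Ormeci et al. (2008). The choice between waiting and paying for a lower waiting cost is that of the multislope ski rental problem (Lotker et al. 2012). Lemma 1 is the greedy rule for the stock size problem (Kellerer et al. 1998), and Lemma 5 is the two-point reduction familiar from Skorokhod embedding.

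We state the model and results in §2 and prove a general lower bound in §3. We treat one band in §4, construct the main example in §5, and prove the matching upper bound in §6. Section 7 discusses limitations.

## 2. Impulse Control with a Menu of Lots

The uncontrolled inventory is a Brownian motion with drift zero. By choosing the units of stock, time, and money, we take its variance, the holding cost rate, and the smallest fixed cost to be one.

An *instance* consists of a finite capacity $M\ge2$, a Borel *menu* $A\subset(-M,M)\setminus\{0\}$ containing lots of both signs, and a Borel cost function $\phi\colon A\to[1,\infty)$. It has *unit costs* if $\phi\equiv1$. In the notation of Ormeci et al., unit costs mean $K=L=1$ and $k=l=0$, and their constraint is $A=[-d,u]\setminus\{0\}$.

A *policy* $\varphi$ consists of stopping times $T_1\le T_2\le\cdots$ tending to infinity and nonanticipating adjustments $\xi_i\in A$. Several adjustments may be made at the same instant. The inventory level $Z$ must lie in $[0,M]$ at all times, *including after each individual adjustment*. From the initial level $x$, the average cost is

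$$
\mathrm{AC}(x,\varphi)=\limsup_{T\to\infty}\frac1T\,\mathbb E_x\Big[\int_0^TZ_t\,dt+\sum_{T_i\le T}\phi(\xi_i)\Big].
$$

Let $\mathrm{AC}^*$ be its infimum over $x$ and $\varphi$.

A *string* is a finite, possibly empty, sequence of lots. It is *feasible from* $x$ if applying its lots in order, starting at $x$, keeps the level in $[0,M]$. To *wait* in an interval is to make no adjustment until the level reaches an endpoint.

An *$n$-band policy* has at most $n$ closed intervals in $[0,M]$, called bands, which may overlap. Each endpoint of each band has a rule. The rule specifies a string feasible from that endpoint and a band containing the resulting level, which we call a *target*. The policy starts in a band, waits there, applies the rule at the endpoint reached, and then waits in the band that the rule names. We require that only finitely many rules be applied in bounded time. The control band policy $\{q,Q,S\}$ of Ormeci et al. has the single band $[0,S]$ and strings of length one.

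Let $\mathrm{AC}_n$ be the infimum of the average cost over $n$-band policies and their initial levels. We now state the main results.

**Theorem 1.** (a) *Every instance satisfies $1\le\mathrm{AC}^*\le\mathrm{AC}_1\le\mathrm{AC}^*+M$.*

(b) *Let $M\ge5$ and $\underline u=(M+M^{-2})/2$. Suppose that costs are unit costs and*

$$
\{\underline u,\ M-2,\ -(M-1)\}\ \subset\ A\ \subset\ (-M,-(M-1)]\cup[\underline u,M-2].
$$

*Then $\mathrm{AC}_2\le4$ and $\mathrm{AC}_1\ge M/6$.*

Thus the worst value of $\mathrm{AC}_1/\mathrm{AC}^*$ lies between $M/24$ and $M+1$. Part (b) covers a menu of three lots. It also covers menus that only add a minimum size in each direction to the constraints of Ormeci et al.

**Theorem 2.** *For every sufficiently large $M$ there is an instance with capacity $M$, unit costs, and at most $\ln M$ lots such that $\mathrm{AC}_n\le8$ for $n\ge\ln M$, and*

$$
\mathrm{AC}_n\ \ge\ \tfrac19\,M^{1/(324n)}\qquad\text{for every }n\ge1.
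$$

In this instance, a band policy within a factor $r$ of optimal needs at least $\ln M/(324\ln(72r))$ bands.

**Theorem 3.** *For every $g$ there is a constant $C=C(g)$ such that every instance with $\mathrm{AC}^*<g$ satisfies*

$$
\mathrm{AC}_n\ \le\ C^nM^{C/n}\qquad\text{for every }n\ge1.
$$

*If also $A\subset[-d,u]$ with $u+d\le M$, then $\mathrm{AC}_1\le C$.*

Since $\mathrm{AC}^*\ge1$, Theorems 2 and 3 give the following.

**Corollary 1.** *Fix $g>8$. There are constants $c,C>0$ such that, for all large $M$ and all $1\le n\le\sqrt{\ln M}$, the supremum of $\mathrm{AC}_n/\mathrm{AC}^*$ over instances with capacity $M$ and $\mathrm{AC}^*<g$ lies between $M^{c/n}$ and $M^{C/n}$.*

## 3. Lower Bound

A wait in $[a,b]$ that starts at $x$ ends at $b$ with probability $(x-a)/(b-a)$. Its expected duration and expected holding cost are, respectively,

$$
(x-a)(b-x)\qquad\text{and}\qquad(x-a)(b-x)\,\frac{a+x+b}3. \tag{1}
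$$

For a function $f$, let $\theta_i$ be its value just before the $i$th adjustment minus its value just after.

**Proposition 1.** *Let $f$ and $r$ be bounded Borel functions on $[0,M]$. Suppose that $f+\Phi$ is convex, where $\Phi$ is a second antiderivative of $2r$. For a policy with finite expected cost on $[0,T]$ and stopping times $\sigma\le\tau\le T$,*

$$
\mathbb Ef(Z_\sigma)\le\mathbb E\Big[f(Z_\tau)+\int_\sigma^\tau r(Z_t)\,dt+\sum_{\sigma<T_i\le\tau}\theta_i\Big].
$$

*The same holds from the initial level if adjustments at time zero are included.*

*Proof.* Between successive adjustments, $Z$ is a bounded stopped Brownian motion. The expected increment of $f+\Phi$ there is nonnegative by Jensen's inequality. That of $\Phi$ is the expected integral of $r$, by Itô's formula. We sum over these intervals, which is permitted because the expected number of adjustments is finite. □

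For $H>0$, take $f_H(x)=((H-x)^+)^2$ and $r=-1_{[0,H]}$. Since $1_{\{x>H\}}\le x/H$, we obtain

$$
T\le H^2+\frac1H\,\mathbb E\int_0^TZ_t\,dt+\mathbb E\sum_{T_i\le T}\theta_i. \tag{2}
$$

When $H=1$ we have $\theta_i\le1\le\phi(\xi_i)$. Hence $\mathrm{AC}^*\ge1$.

## 4. Control Band Policies

*Proof of Theorem 1.* (a) Only the last inequality remains. Put $\kappa(\xi)=\phi(\xi)/|\xi|$. For $q,s>0$ with $q,-s\in A$, consider the band $[0,M]$ with lot $q$ at zero and lot $-s$ at $M$. Let $\lambda_0,\lambda_M$ be the long-run rates of these adjustments. Itô's formula for $x$ and $x^2$ gives $\lambda_0q=\lambda_Ms=1/(2M-q-s)$. Therefore $\mathrm{AC}_1\le M+\gamma$, where

$$
\gamma=\inf_{q,s}\frac{\kappa(q)+\kappa(-s)}{2M-q-s}>0.
$$

By the definition of $\gamma$, there is a number $c$ with

$$
2M-s-\kappa(-s)/\gamma\ \le\ 2c\ \le\ q+\kappa(q)/\gamma\qquad\text{for all such }q,s.
$$

For $f(x)=\gamma(x-c)^2$ and $0\le x\le M$,

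$$
f(x)-f(x+q)=\gamma q(2c-2x-q)\le\phi(q),\qquad f(x)-f(x-s)=\gamma s(2x-s-2c)\le\phi(-s).
$$

Proposition 1 with $r\equiv-\gamma$ now gives $\mathrm{AC}^*\ge\gamma$.

(b) Use the bands $[0,2]$ and $[M-\underline u,M]$ with these rules:

- At $0$, apply $\underline u$ and enter the second band.
- At $2$, apply $M-2$ and then $-(M-1)$.
- At $M-\underline u$, apply $\underline u$ and then $-(M-1)$.
- At $M$, apply $-(M-1)$.

The last three rules lead to level 1 in the first band, where the process regenerates. A cycle has expected duration at least 1. The second band is entered at distance $M^{-2}$ from its left end, so by (1) a wait there has expected holding cost at most $1/2$. The expected cost of a cycle is at most $1+\frac12\cdot2+\frac12(3+\frac12)<4$.

Now consider any policy with one band $[a,b]$. Any two positive lots sum to more than $M$, so they cannot be adjacent in a feasible string. Each positive lot is also smaller in magnitude than each negative lot. A feasible string that ends with a negative lot therefore has a negative sum. The string at $a$ must have a positive sum, so it ends with a positive lot. Hence $b\ge\underline u>M/2$. By (1), the expected holding cost of every wait is at least $b/3$ times its expected duration. The average cost is thus at least $M/6$. □

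## 5. Policies with Several Bands

We prove Theorem 2 by defining the menu, exhibiting a good policy, and then bounding the cost of every $n$-band policy. Throughout, $M$ exceeds a sufficiently large absolute constant.

Define $N$ by $M=3N+\sqrt N$. For $i\ge0$ write

$$
t_i=(1+\sqrt2)^{2i+1}=p_i\sqrt2+q_i.
$$

The positive integers $p_i,q_i$ increase with $i$, and $p_0=q_0=1$. We have $1/t_i=p_i\sqrt2-q_i$, as well as $t_{i+1}\le6t_i$ and $t_i/\sqrt2\le p_i+q_i\le t_i$. Let $m$ be the largest index with $t_m\le N^{1/8}$, and put

$$
y_i=\frac N{t_i}=p_i\sqrt2N-q_iN,\qquad d_i=\frac{t_i}{\sqrt N},\qquad\varepsilon=\frac1{m\sqrt N}.
$$

The menu has $m+5\le\ln M$ lots, each of cost one:

- two *basic* lots, $\sqrt2N$ and $-N$;
- the *top-up* lots $u_i=M-y_i+\varepsilon$ for $0\le i<m$, together with $u_m=M-y_m-d_{m-1}$ and $u_*=M-2$;
- the *clearing* lot $-(M-1)$.

We set $y_*=p_*=q_*=0$. Every top-up lot then satisfies $|u_i-(M-y_i)|\le2$.

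**Lemma 1.** *Suppose that the lots of a string lie in $[-d,u]$, where $u+d\le M$. If $x$ and $x$ plus the sum of the string lie in $[0,M]$, then some reordering of the string is feasible from $x$.*

*Proof.* While lots of both signs remain, apply a positive one if the level is at most $M-u$. Otherwise the level exceeds $d$, and we apply a negative one. Once only one sign remains, the level moves monotonically to its final value. □

**Lemma 2.** $\mathrm{AC}_{m+1}\le8$.

*Proof.* Use the bands $[0,2]$ and $I_i=[y_i-\varepsilon,y_i+d_i]$, $0\le i<m$, with these rules:

- At $2$, apply $u_*$ and clear.
- At $0$, apply $\sqrt2N$ and then $-N$, and enter $I_0$ at $y_0$.
- At the left end of $I_i$, apply $u_i$ and clear.
- At the right end of $I_i$, apply $p_{i+1}-p_i$ positive and $q_{i+1}-q_i$ negative basic lots, ordered by Lemma 1. This leads to $y_{i+1}+d_i$. If $i+1<m$, enter $I_{i+1}$. Otherwise apply $u_m$ and clear.

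Every clearing goes from $M$ to 1 and starts a new cycle in $[0,2]$. A cycle has expected duration at least 1.

Suppose that the wait in $[0,2]$ ends at zero, and let $B$ be the subsequent Brownian increment. While the policy is in $I_i$, its level is $y_i+B\le2y_i$, and $B$ has not yet left $(-\varepsilon,d_i)$. The expected holding cost in $I_i$ is therefore at most $2y_i\varepsilon d_i=2/m$. The right end of $I_i$ is reached with probability at most $\varepsilon/d_i$, and at most $6t_i$ basic lots are used there. Their expected cost is at most $6/m$. With the first two and last two adjustments, the rest of the cycle costs at most 12 in expectation. The expected cost of a whole cycle is at most $1+\frac12\cdot2+\frac12\cdot12=8$. □

For the lower bound, fix an $n$-band policy with finite average cost and put

$$
J=\lfloor t_m/2\rfloor,\qquad R=J^{1/(3n)},\qquad\rho=R^{1/4}/72,\qquad H=\rho^{1/3}.
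$$

Then $\rho,H\le J$. For large $M$ we also have $2\le m\le\ln J$ and $M^{1/9}\le J\le N^{1/8}/2$. It suffices to show that the average cost is at least $R^{1/12}/9$. For $R<2$ this follows from $\mathrm{AC}^*\ge1$, so we assume $R\ge2$.

A *trip* begins whenever an adjustment is made from a level $x\le H$ and no trip is in progress. Let $B$ be the Brownian increment since that moment. The trip is *completed* when the clearing lot is used. Failing that, it is *aborted* after its $J$th adjustment or when $|B|=1$, whichever comes first. These terms only describe the path and do not change the policy.

Let $\tau$ be the duration of the trip and $\nu\le J$ its number of adjustments. Its *interior levels* are those it visits after its first adjustment, excluding the level produced by clearing. A completed trip is *direct* if its adjustments are exactly $u_*$ and the clearing lot.

**Lemma 3.** (a) *Every interior level of a trip is at least $\sqrt N/2$.*

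(b) *A completed trip that uses $u_*$ is direct. Every other completed trip has $B_\tau\le-\varepsilon$, and its interior levels are at least $N/(6\nu)$.*

*Proof.* Suppose that the trip has so far used $n_+$ positive basic lots, $n_-$ negative basic lots, and $k$ top-up lots. With sums taken over the top-up lots used, the level is

$$
Z=N\omega+k\sqrt N+\Delta, \tag{3}
$$

where

$$
\omega=\alpha\sqrt2+\beta,\qquad\alpha=n_+-\sum p_i,\qquad\beta=3k-n_-+\sum q_i,\qquad\Delta=x+B+\sum(u_i-M+y_i).
$$

Here $|\alpha|\le Jt_m\le N^{1/4}$ and $|\Delta|\le4J\le2N^{1/8}$. Also $(k+1)\sqrt N+|\Delta|\le N^{5/8}$.

If $0<|\omega|\le1$, then $|2\alpha^2-\beta^2|\ge1$ and $|\alpha\sqrt2-\beta|\le3|\alpha|+1$. It follows that for every integer $\beta$,

$$
\omega\ne0\quad\Longrightarrow\quad N|\omega|\ge\frac N{3|\alpha|+1}\ge2N^{5/8}. \tag{4}
$$

Since $Z\ge0$, (3) and (4) show that a nonzero $\omega$ is positive, and then

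$$
Z\ge\frac{N\omega}2\ge\frac N{6|\alpha|+2}\ge\frac{\sqrt N}2. \tag{5}
$$

If $\omega=0$, then $k\ge1$, because $\sqrt2$ is irrational and an adjustment has been made. In that case $Z\ge\sqrt N-|\Delta|\ge\sqrt N/2$. This proves (a).

The clearing lot is feasible only when

$$
Z-M=N(\omega-3)+(k-1)\sqrt N+\Delta\in[-1,0].
$$

Applying (4) to $\omega-3$ gives $\omega=3$, and then $k=1$. If $u_i$ is the one top-up lot used, it follows that $n_+=p_i$, $n_-=q_i$, and $\nu=p_i+q_i+2$. For $i=*$ the trip is direct. The case $i=m$ is impossible because $p_m+q_m>J$.

For $i<m$ we have $x+B_\tau+\varepsilon=\Delta\le0$. At every interior level of such a trip, $|\alpha|\le p_i$. Also $\omega\ne0$, since either $k=0$, or $k=1$ and $\beta\ge3$. Thus (5) gives $Z\ge N/(6p_i+2)\ge N/(6\nu)$. □

A completed trip that waits at a low level must therefore make many adjustments. The next lemma shows that a policy with few targets cannot balance these two costs.

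**Lemma 4.** *Given the past at the start of a trip, its expected cost is at least $\rho$ times the probability that it is not direct.*

*Proof.* Let $\mathcal H$ be the holding cost of the trip and $\mathcal C=\nu+\mathcal H$ its total cost. Put $Y=\nu$ for a completed trip and $Y=J$ for an aborted one. We have $\mathbb P(|B_\tau|=1)\le\mathbb EB_\tau^2=\mathbb E\tau$, and $J\tau\le\mathcal H$ by Lemma 3(a). Hence

$$
\mathbb EY\le\mathbb E\nu+J\,\mathbb E\tau\le\mathbb E\mathcal C. \tag{6}
$$

A trip that begins with $u_*$ is either direct or aborted, so (6) proves the lemma in that case. Suppose that the trip begins with another lot. It cannot be direct, and we must show $\mathbb E\mathcal C\ge\rho$.

The policy has at most $2n$ targets. At least $n$ of the $3n$ intervals

$$
(NR^{-j-1},\,NR^{-j}],\qquad0\le j<3n,
$$

therefore contain no target. In what follows, $j$ ranges over the indices of these intervals.

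Let $\tau_j$ be the first time during the trip at which a wait begins at a level at most $NR^{-j-1}$, and let $\tau_j=\tau$ if there is none. Let $E_j$ be the event that there is such a wait or that the trip is aborted, and put $\pi_j=\mathbb P(E_j)$.

On $E_j$ we have $Y\ge R^{j+1}/6$, by Lemma 3(b) and $J\ge R^{j+1}$. Since $R\ge2$,

$$
\sum_jR^{j+1}1_{E_j}\le12Y. \tag{7}
$$

Every wait during the trip begins at a target. Consider a time $t$ in a wait that began at the target $\ell$. If $t<\tau_j$, then $\ell>NR^{-j-1}$, and so $\ell>NR^{-j}$ by the choice of $j$. Also $Z_t\ge\ell-2\ge\ell/2$. Thus $\sum_jNR^{-j}1_{\{t<\tau_j\}}\le2\ell\le4Z_t$, and integration gives

$$
\sum_jNR^{-j}\tau_j\le4\mathcal H. \tag{8}
$$

Off $E_j$ we have $B_{\tau_j}\le-\varepsilon$. Optional stopping and the Cauchy–Schwarz inequality give

$$
0=\mathbb EB_{\tau_j}\le-\varepsilon(1-\pi_j)+\sqrt{\pi_j\,\mathbb E\tau_j}.
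$$

If $\pi_j\le1/2$, it follows that

$$
NR^{-j}\,\mathbb E\tau_j+R^{j+1}\pi_j\ \ge\ 2\sqrt{NR\,\pi_j\,\mathbb E\tau_j}\ \ge\ \varepsilon\sqrt{NR}=\frac{\sqrt R}m.
$$

If $\pi_j>1/2$, the left side is at least $R/2\ge\sqrt R/m$. Summing over $j$ and using (6)–(8), we get $16\,\mathbb E\mathcal C\ge n\sqrt R/m$. Finally, $m\le\ln J=3n\ln R\le4.5\,nR^{1/4}$. Hence $\mathbb E\mathcal C\ge R^{1/4}/72$. □

*Proof of Theorem 2.* Lemma 2 gives the upper bound. For the lower bound we use (2). By Lemma 3(a), only the first adjustment of a trip can decrease $f_H$, and it does so by at most $H^2$. A direct trip from $x$ ends at $x+B_\tau-1\le x$, so its two adjustments together contribute at most zero to $\sum\theta_i$. If $D_T$ is the number of trips begun by time $T$ that are not direct, then

$$
\sum_{T_i\le T}\theta_i\le H^2(D_T+1).
$$

Let $c_T$ be the expected cost on $[0,T]$. The unfinished part of a trip at time $T$ has expected cost at most $J+M$. Lemma 4 therefore gives $\rho\,\mathbb ED_T\le c_T+J+M$. Substituting in (2) and using $\rho=H^3$ yields

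$$
T\le2H^2+\frac{2c_T+J+M}H.
$$

The average cost is thus at least $H/2\ge R^{1/12}/9\ge M^{1/(324n)}/9$. □

## 6. A Matching Upper Bound

Fix an instance with $\mathrm{AC}^*<g$. In this section, $C$ and $c$ denote positive constants that depend only on $g$ and may change from line to line. We first find a level $z$ to which the inventory can be returned cheaply. We then show how to return to it using few bands.

A *plan* is a rooted tree, possibly infinite, of instructions. Each node is a feasible adjustment with one successor, a wait in a subinterval of $[0,M]$ with one successor for each endpoint, or a leaf at which the plan stops. It is a plan *for* a set $F$ if it almost surely stops at a level in $F$. Its *charge* is its adjustment cost plus $\int(1+Z_t)\,dt$.

For $z\in(0,M)$, let $V(x)=V_z(x)$ be the infimum of the expected charge over plans from $x$ for $\{z\}$. This function is bounded, as one sees by fixing one lot to use at $0$ and one to use at $M$ and otherwise waiting until the level hits $z$. Prefixing an adjustment or a wait to a plan shows that

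$$
V(x)\le\phi(\xi)+V(x+\xi)\ \text{ for feasible }\xi,\qquad V+\Phi\text{ is convex},\qquad\text{where }\Phi(x)=x^2+x^3/3. \tag{9}
$$

At any moment, the unexecuted part of a plan is again a plan. So for a plan for $\{z\}$ with finite expected charge, the conditional expectation of the total charge is a nonnegative continuous martingale $\mathcal M$ satisfying

$$
\mathcal M\ \ge\ \text{charge so far}+V(\text{current level}). \tag{10}
$$

This also holds between simultaneous adjustments.

**Lemma 5.** *Let $Y,W$ be integrable random variables with $\mathbb EY=x$. Either some outcome has $Y=x$ and $W\le\mathbb EW$, or two outcomes have values $(a,W_a)$ and $(b,W_b)$ with $a<x<b$ and*

$$
\frac{b-x}{b-a}W_a+\frac{x-a}{b-a}W_b\le\mathbb EW.
$$

*The outcomes may be chosen outside any null set.*

*Proof.* The mean of $(Y,W)$ lies in the convex hull of its values off the null set. By Carathéodory's theorem it lies in a triangle spanned by three of them. Move vertically down from the mean to the boundary of this triangle. □

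**Lemma 6.** *There are $w=w(g)\in(0,1]$ and $z\le C$ such that $[z-w,z+w]\subset[0,M]$ and $V_z\le C$ on this interval.*

*Proof.* Take a policy of average cost less than $g$, and divide time into slots of length $1/(4g)$. A slot costs at least 1 if it contains an adjustment or if $Z>4g$ throughout it. In the long run, the expected fraction of such slots is at most $1/4$. Choose $w\le1$ so that the range of a Brownian motion over a slot exceeds $4w$ with probability at least $3/4$.

In an expected fraction of at least one half of the slots, $Z$ then visits three consecutive multiples $z-w,z,z+w$ of $w$ with $z\le4g+2$. There are at most $C$ choices of $z$. For one of them, and for arbitrarily large $T$, the expected number of such slots before $T$ is at least $cT$.

Let $y$ be either of $z\pm w$, and consider the successive passages of $Z$ from $y$ to $z$. Every two of these slots yield at least one passage. Apply Proposition 1 with $f=V_z$ and $r(x)=1+x$ to each passage, truncated at $T$, and sum. By (9),

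$$
V_z(y)\,\frac{cT-1}2\le(g+1)T+\sup V_z
$$

for arbitrarily large $T$. Hence $V_z(z\pm w)\le C$. A wait in $[z-w,z+w]$ extends the bound to the whole interval. □

Fix these $z$ and $w$, and put $F=\{0,z,M\}$.

**Lemma 7.** *Either $\mathrm{AC}_1\le C$, or both $V(0)\le C$ and $V(M)\le C$. The first alternative holds if $A\subset[-d,u]$ with $u+d\le M$.*

*Proof.* Take a plan for $\{z\}$ from $z+w$ with expected charge at most $C$. Let $\tau$ be its duration and $B$ the Brownian increment. Since $\mathbb EB_\tau=0$ and $\mathbb EB_\tau^2=\mathbb E\tau\le C$, the Cauchy–Schwarz inequality gives $\mathbb P(B_\tau\ge-w/2)\ge c$. By Doob's inequalities for $B$ and $\mathcal M$, this event contains a sample path on which $|B|$, the charge, and the value of $V$ at every visited level are at most a constant $C_0$.

Let $P_0=0,\dots,P_\nu$ be the partial sums of the adjustments on this path. Select a path from $z-w$ in the same way, with $B_\tau\le w/2$ and partial sums $P'_0,\dots,P'_{\nu'}$. For a constant $C_1\ge1$,

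$$
-C_1\le P_\nu\le-w/2,\qquad w/2\le P'_{\nu'}\le C_1,\qquad P_j,P'_j\ge-C_1\ \text{ for all }j.
$$

Put $D=M-\max_jP_j$ and $D'=M-\max_jP'_j$.

Suppose that $D\ge3C_1$ and $D'\ge C_1$. Use the band $[C_1,3C_1]$, with the string of the first path at its right end and that of the second at its left end. Both strings are feasible, cost at most $C_0$, and lead to waits of expected duration at least $w/2$. Hence $\mathrm{AC}_1\le C$.

If $A\subset[-d,u]$ with $u+d\le M$, and $M\ge3C_1$, Lemma 1 makes the same two strings feasible after reordering. If $M<3C_1$, Theorem 1(a) applies. This proves the last assertion.

It remains to bound $V(0)$ and $V(M)$ when $D<3C_1$ or $D'<C_1$. We use the following observation, which holds for either path. Suppose that $y$ is at least some level visited after exactly $j$ adjustments, and that $y+P_i-P_j\le M$ for all $i\ge j$. Then

$$
V(y)\le2C_0+V\big(\max\{z,\ y+P_\nu-P_j\}\big). \tag{11}
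$$

To see this, apply the remaining adjustments instantaneously from $y$, and compare the resulting levels with the rest of the sample path. Their difference starts nonnegative and changes only through $B$, so it changes continuously. The adjustments are feasible as long as it is nonnegative. If it reaches zero, we have arrived at a level visited by the path, where $V\le C_0$. Otherwise we finish at $y+P_\nu-P_j>z$. This proves (11).

For the first path, (11) applies with $j=0$ whenever $z+w\le y\le D$. Iterating it and using Lemma 6 gives

$$
V(y)\le C(1+y)\qquad\text{for }z\le y\le\max\{z,D\}. \tag{12}
$$

Now apply (11) with $y=M$ and with $j$ an index of the largest partial sum. If $D<3C_1$, use the first path, for which $D+P_\nu\le D<3C_1$. If $D\ge3C_1$ and $D'<C_1$, use the second, for which $D'+P'_{\nu'}\le2C_1\le D$. In both cases (12) gives $V(M)\le C$.

For $V(0)$, use the mirror image of (11) on the second path. It states that $V(y)\le2C_0+V(\min\{z,y+P'_{\nu'}-P'_j\})$, provided that $y$ is at most some level visited after exactly $j$ adjustments and $y+P'_i-P'_j\ge0$ for $i\ge j$. Put $D_0=-\min_jP'_j$. Iteration with $j=0$ gives $V\le C$ on $[\min\{z,D_0\},z]$. Taking $y=0$ and $j$ an index of the smallest partial sum then gives

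$$
V(0)\le2C_0+V\big(\min\{z,\ D_0+P'_{\nu'}\}\big)\le C.\qquad\square
$$

The next lemma is the main step. It gives a short plan with only one unfinished branch, so that iterating it does not multiply the number of bands.

**Lemma 8.** *Let $x\notin F$, $R\ge3$, and $v>V(x)$. There is a finite plan from $x$ with at most one wait and at most one leaf outside $F$, with the following property. If $\chi$ is its expected charge, $x'$ is the level at that leaf, and $\pi$ is the probability of reaching it (zero if there is none), then*

$$
\chi+R^2\pi V(x')\le9R^2v,\qquad\pi\sqrt{x'}\le\sqrt{2x/R}. \tag{13}
$$

*Proof.* Call a level a *gate* if some feasible string leads from it to $F$. The cost of the gate is the cost of that string.

Suppose that a plan started at $x$ has so far made adjustments with partial sums $P_0=0,\dots,P_j$, and that the Brownian increment is $B_t$. Call the list $x+B_t+P_i$, $0\le i\le j$, its *trail*. Each entry is created in $[0,M]$ and then moves continuously. Therefore, up to and including the first moment at which the trail meets $F$, the adjustments made so far form a string feasible from $x+B_t$. At that moment $x+B_t$ is a gate.

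*Step 1: Postponing the adjustments.* Run a plan for $\{z\}$ from $x$ with expected charge at most $v$. Let $\eta$ be the first moment at which

1. the trail meets $F$,
2. the current level is at most $x/R$, or
3. $x+B_t=Rx$.

Put $Y=x+B_\eta$. To each outcome assign a string feasible from $Y$. In case 1 it is the string leading to $F$. In case 2 it consists of all adjustments made so far. In case 3 it is empty. Let $\Psi$ be the cost of this string, plus the value of $V$ at its final level in cases 2 and 3. By (9) and (10),

$$
\mathbb E\Big[\int_0^\eta(1+Z_t)\,dt+\Psi\Big]\le v.
$$

Before $\eta$ we have $x+B_t\le Rx\le R^2Z_t$. Itô's formula then gives $\mathbb E[R^{-2}(\Phi(Y)-\Phi(x))+\Psi]\le v$. Apply Lemma 5 to the variable in brackets. If it gives one outcome with $Y=x$, that outcome is of case 1 or 2, and its string satisfies (13).

Otherwise we have two values of $Y$ on opposite sides of $x$. Call the nearer one $a$ and the other $b$, and let $\delta_a\le\delta_b$ be their distances from $x$. If $\chi_0$ is the expected charge of a wait between $a$ and $b$, then

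$$
R^{-2}\chi_0+\frac{\delta_b}{\delta_a+\delta_b}\Psi_a+\frac{\delta_a}{\delta_a+\delta_b}\Psi_b\le v. \tag{14}
$$

In particular $\Psi_a\le2v$. The outcome at $a$ is not of case 3, since that would give $\delta_a=(R-1)x>x\ge\delta_b$.

*Step 2: Finding a nearby gate.* We claim that either (13) holds for a plan with no wait, or there is a gate $a'$ of cost at most $9v$ with $|a'-a|\le\delta_a$.

If the outcome at $a$ is of case 1, take $a'=a$. Otherwise its string ends at some $y\le x/R$. If $y\le\delta_a$, lower the starting level of the string until the lowest level it visits is zero. The new starting level is the required gate.

If $y>\delta_a$, follow the string by a plan from $y$ for $\{z\}$, so as to obtain a plan from $a$ with expected charge at most $3v$. Its martingale $\mathcal M$ stays at most $9v$ with probability at least $2/3$. The Brownian increment reaches $x-a$ before $a-x$ with probability $1/2$. Choose a path on which both occur.

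If its trail meets $F$ by the time the increment reaches $x-a$, we have the required gate. If not, the adjustments made by that time form a string feasible from $x$. The initial part of this string leads to

$$
x'=y+x-a\le2y\le2x/R,
$$

and the rest leads to the current level of the path. By (9) and (10), the cost of the initial part plus $V(x')$ is at most $9v$. The initial part thus satisfies (13), which proves the claim.

*Step 3: Waiting for the gate.* The gate $a'$ lies between $x$ and $2a-x$. Wait between $a'$ and $b$. At $a'$ apply the string to $F$, and at $b$ apply the string of Step 1.

By (1), the wait has expected charge at most $4\chi_0\le4R^2v$. The gate costs at most $9v\le R^2v$. The probability $\pi$ of reaching $b$ is at most $2\delta_a/(\delta_a+\delta_b)$, so $\pi\Psi_b\le2v$ by (14). These bounds give the first inequality in (13).

For the second, consider the outcome at $b$. In case 1 no leaf lies outside $F$. In case 2 we have $x'\le x/R$. In case 3 we have $x'=Rx$ and $\pi=(x-a')/(Rx-a')\le1/R$. The inequality holds in each case. □

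For $k\ge1$, put $G_k=9^{k+2}M^{12/k}$.

**Lemma 9.** (a) *From every $x$ there is a finite plan for $F$ with at most $k+1$ wait nodes and expected charge at most $G_k(1+V(x))$.*

(b) *If $V(x)\le\Lambda$, there is a finite plan from $x$ for $F$ with at most $(2\Lambda+1)(k+2)$ wait nodes and expected charge at most $(2\Lambda+1)(\Lambda+2)G_k$ that stops at $z$ with probability at least $(8\Lambda+4)^{-(2\Lambda+1)}$.*

*Proof.* (a) Let $W_j(x)$ be the infimum of the expected charge over finite plans for $F$ with at most $j$ wait nodes. A wait in $[0,M]$ gives $W_1(x)\le2M^2x\le2M^{5/2}\sqrt x$. Lemma 8 and induction on $j$ give

$$
W_{j+1}(x)\le9^{j+1}\big(R^2V(x)+M^{5/2}R^{-j/2}\sqrt x\big).
$$

With $j=k$ and $R=3M^{6/k}$, the right side is strictly less than $G_k(1+V(x))$.

(b) For $x\ne z$, take a plan for $\{z\}$ with expected charge at most $V(x)+1/4$. Let $Y$ be the level from which it makes its first adjustment $\xi$, and put $\Psi=\phi(\xi)+V(Y+\xi)$. If it stops without adjusting, put $Y=z$ and $\Psi=0$.

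Apply Lemma 5 to $\Phi(Y)-\Phi(x)+\Psi$. We obtain one wait, possibly of zero length, followed at each endpoint by one adjustment or by a stop at $z$. The expected charge of this wait plus the mean of $\Psi$ is at most $V(x)+1/4$. By Markov's inequality, some endpoint of probability at least $1/(8\Lambda+4)$ has $\Psi\le V(x)+1/2$. Since $\phi\ge1$, this branch stops at $z$ or leads to a level where $V\le V(x)-1/2$.

Repeat the construction on that branch, and attach the plan from (a) to the other. After at most $2\Lambda+1$ stages the selected branch reaches $z$. Each stage adds at most $k+2$ wait nodes and at most $(\Lambda+2)G_k$ to the expected charge. □

*Proof of Theorem 3.* The second assertion is contained in Lemma 7. For the first, Lemmas 6 and 7 allow us to assume that $V\le C$ at the four levels $0$, $M$, and $z\pm w$. Take the plans of Lemma 9(b) from these levels.

Starting at $z$, wait in $[z-w,z+w]$ and then run the plan for the endpoint reached. Whenever a plan stops at $0$ or $M$, run the plan for that level. When a plan stops at $z$, begin a new cycle. Regard each wait node as a band, and the adjustments between successive waits as a string. This is a band policy with at most $C_2k$ bands, for a constant $C_2\ge1$.

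Each plan stops at $z$ with probability at least $c$, so a cycle has expected cost at most $CG_k$. Its expected duration is at least $w^2$. Thus $\mathrm{AC}_n\le CG_k$ whenever $n\ge C_2k$.

For $n\ge C_2$, take $k=\lfloor n/C_2\rfloor$ to obtain $\mathrm{AC}_n\le C\,9^nM^{24C_2/n}$. For $n<C_2$, Theorem 1(a) gives $\mathrm{AC}_n\le g+M\le CM^{C_2/n}$. □

## 7. Concluding Remarks

Upper limits on adjustments preserve the optimality of a control band, but minimum sizes together with a storage limit can make every control band worse by a factor of order $M$. No method that produces a single band, Lagrangian or otherwise, can therefore have a bounded performance ratio for this class. For general menus the same is true of any fixed number of bands. The proof of Theorem 2 uses only the number of targets, so its bound holds for every policy whose strings end in a fixed set of $2n$ levels, however it decides when to act.

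The examples use finely tuned lots comparable in size to the warehouse, and they rely on the requirement that each lot fit. The last assertion of Theorem 3 shows that large lots are necessary for an unbounded ratio when the optimal cost is bounded.

We have treated only zero drift and have not optimized the constants. The exponent in Theorem 3 depends on the bound $g$, and we do not know whether a ratio of $M^{O(1/n)}$ holds without such a bound. We also do not know whether $O(\log M)$ bands always give a constant ratio, as they do in our example, or whether Theorem 2 holds with a bounded number of lots.
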